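# An $N^{2/3}$ Lower Bound for Charge-Balanced Control of $N$ Neuron Oscillators, and Ensembles That Attain It

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the power that one charge-balanced current needs in order to retime the spikes of $N$ uncoupled phase-model neurons. The neurons start at a common spike and must complete distinct numbers of cycles at a prescribed time, each being shifted by between $1/2$ and $\pi$ radians. Suppose that their phase response curves are multiples, with gains in $[1,1+\eta]\subset[1,2]$, of one smooth curve that vanishes at the spike and has nonzero mean. We prove that every such ensemble costs at least a constant times $\min\{N,(N/\eta)^{2/3}\}$. For unconstrained control amplitude, we construct specially tuned ensembles that attain this order. Without charge balance, the cheapest ensembles have bounded cost. The exponent $2/3$ cannot be lowered by giving each neuron its own curve from a bounded smooth family. If these curves have zero mean, as in the sinusoidal model, the cost is at least of order $N/\log^2N$.

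## I. Introduction

An implanted stimulator acts on many neurons through one electrode. Its current should have low power, to spare the battery and the tissue. It should also carry no net charge, since residual charge drives harmful reactions at the electrode [1]. These requirements conflict for a population. A constant current can advance many neurons at once at little cost, but charge balance forbids it.

Phase models, which describe a neuron by its frequency and its phase response curve (PRC), are the usual setting for such questions. Minimum-power spike timing for one neuron was studied in [2]. Dasanayake and Li [3] derived charge-balanced minimum-power controls for a general phase model and proposed networks as the next problem. Li, Dasanayake and Ruths [4] proved controllability for several ensembles, formulated the problem of making all neurons spike at a common time, and solved instances numerically. Minimum-power entrainment of an ensemble [5] and minimum-charge entrainment of a synchronized network [6] have been treated by averaging. Charge-balanced controllability of discrete-time linear systems was recently characterized in [7]. For theta neurons, and for sinusoidal neurons of equal gain, the phase equations come from Hill and Dirac operators, whose spectral data are related to the input power by trace formulas and gap estimates [8], [9]. To our knowledge, the growth of the charge-balanced cost with the number of neurons has not been determined for general PRCs or unequal gains.

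In this article, we find how much power neurons can save by sharing a charge-balanced stimulus. Linearization predicts a cost at least proportional to their number $N$. We prove this for the nonlinear model when the neurons have the same PRC. When the PRC vanishes at the spike and has nonzero mean, however, any fixed spread of gains allows a tuned ensemble to be controlled at cost of order $N^{2/3}$, and no ensemble does better. A slow biphasic current makes the neurons repeatedly spike together, and the compensating charge is delivered during those spikes, when no neuron responds to it.

Section II states the problem and derives the lower bounds. Section III gives the examples for the sinusoidal and SNIPER models. Two longer proofs are placed in the appendices.

## II. Lower bounds on charge-balanced controls for spiking ensembles

Consider $N$ uncoupled neurons driven by a common current $I\in L^2$. Rescaling time and current, we take the prescribed spiking time to be $T=2\pi$. In the original units, the cost $E$ below is $\frac{T}{2\pi}\int_0^TI^2dt$. For constant natural frequencies, the ensemble version of the problem in [3] is

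$$
\begin{aligned}
\min_I\quad &E=\int_0^{2\pi}I(t)^2\,dt,\\
\text{s.t.}\quad &\dot\theta_j=\omega_j+Z_j(\theta_j)I(t),\\
&\theta_j(0)=0,\quad \theta_j(2\pi)=2\pi n_j,\qquad j=1,\dots,N,\\
&\int_0^{2\pi}I(t)\,dt=0 .
\end{aligned}\tag{P}
$$

A control satisfying these constraints is *admissible*. The total charge that it moves is $Q=\int_0^{2\pi}|I|\,dt\le\sqrt{2\pi E}$. All PRCs are $2\pi$-periodic and of class $C^2$. For a periodic function $f$, we write $\langle f\rangle$ for its mean, $\|f\|=\langle f^2\rangle^{1/2}$, and $\hat f(k)$ for its Fourier coefficients.

The phase shift required of neuron $j$ is

$$
\Delta_j:=2\pi(n_j-\omega_j)=\int_0^{2\pi}Z_j(\theta_j)I\,dt.\tag{1}
$$

We call $(\omega_j,Z_j,n_j)_{j\le N}$ a *task of size $N$* if the $n_j$ are distinct positive integers and $1/2\le|\Delta_j|\le\pi$ for all $j$. Thus each neuron must move its nearest natural spike to time $2\pi$, by at least a fixed fraction of its period. Distinct spike counts exclude copies of a neuron, which could be added at no cost.

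Given $Z$, let $\mathcal E(N,\eta)$ be the infimum of $E$ over all tasks of size $N$ with

$$Z_j=z_jZ,\qquad 1\le z_j\le1+\eta,$$

and over their admissible controls. This is the best lower bound valid for all such ensembles.

**Theorem 1.** *Suppose that $Z(0)=0$ and $\langle Z\rangle\ne0$. There are $c,C>0$, depending only on $Z$, such that for all $N\ge1$ and $0\le\eta\le1$,*

$$
c\min\{N,(N/\eta)^{2/3}\}\le\mathcal E(N,\eta)\le C\min\{N,(N/\eta)^{2/3}\}.
$$

*For $\eta=0$, the minimum means $N$.*

The lower bound is proved in Section II-A and the upper bound in Section III-B.

### A. Ensembles with Proportional PRCs

We begin with neurons that differ only in frequency. Let $I$ and $b$ be $2\pi$-periodic and locally square integrable, and consider

$$
\dot x=\omega+Z(x)I(t)+b(t),\qquad\omega\in\mathbb R.\tag{2}
$$

The period map of (2) lifts a circle homeomorphism. Hence the rotation number $\rho(\omega)=\lim_{t\to\infty}x(t)/t$ exists, does not depend on $x(0)$, and satisfies

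$$
|x(\tau)-x(0)-\rho(\omega)\tau|\le2\pi\qquad\text{for }\tau\in2\pi\mathbb N.\tag{3}
$$

Put $\sigma_0=\|Z-\langle Z\rangle\|$ and $\sigma_1=\|Z'\|$.

**Lemma 1.** *Let $I$ have zero mean and cost $E$ per period, and let $b$ have mean $\beta$. Let $S$ be a finite union of disjoint compact intervals, and let $\delta>0$. If $\rho(\omega)-\omega-\beta$ is at least $\delta$ throughout $S$, or at most $-\delta$ throughout $S$, then*

$$\delta\,|S|\le\frac8\pi\,\sigma_0\sigma_1E.$$

The proof is in Appendix A. It uses the fact that two neurons passing each other on the circle have a relative velocity that does not depend on the stimulus. To treat unequal gains, we absorb small differences of gain into $b$.

**Theorem 2.** *Let $Z_j=z_jZ$ with $1\le z_j\le1+\eta$. Suppose that the $n_j$ are distinct and that $|\Delta_j|\ge a$ for all $j$, where $0<a\le\pi$. Every admissible control satisfies*

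$$
N\le\frac{576\pi(1+\eta)^2\sigma_0\sigma_1}{a^2}\;E\left(1+\frac{3\eta\|Z\|_\infty Q}{2a}\right).\tag{4}
$$

*Proof.* Repeat $I$ periodically, so that neuron $j$ has rotation number $n_j$. Divide $[1,1+\eta]$ into

$$K=1+\left\lfloor\frac{3\eta\|Z\|_\infty Q}{2a}\right\rfloor$$

intervals of half-length $\varepsilon=\eta/(2K)$. Then $\varepsilon\|Z\|_\infty Q\le a/3$. Sort the neurons into $2K$ classes according to the interval containing $z_j$ and the sign of $\Delta_j$. Put $\delta=a/(6\pi)$.

Take a class of $N'$ neurons with $\Delta_j>0$, and let $z$ be the midpoint of its interval. Consider (2) with PRC $zZ$ and $b=\varepsilon\|Z\|_\infty|I|$, so that $0\le\beta\le\delta$. For $\omega\ge\omega_j$, the function $\theta_j$ is a subsolution of this equation. Hence $\rho(\omega)\ge n_j$. Since $\omega_j\le n_j-3\delta$, we obtain

$$\rho(\omega)-\omega-\beta\ge\delta\qquad\text{on }[n_j-3\delta,\;n_j-2\delta].$$

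These intervals are disjoint, so Lemma 1 gives $N'\delta^2\le\frac8\pi z^2\sigma_0\sigma_1E$.

For a class with $\Delta_j<0$, replace $b$ by $-b$ and use the intervals $[n_j+2\delta,n_j+3\delta]$. The same bound follows. Summing over the $2K$ classes proves (4). ∎

With $a=1/2$, $\eta\le1$ and $Q\le\sqrt{2\pi E}$, inequality (4) becomes $N\le C(E+\eta E^{3/2})$. One of the two terms is therefore at least $N/(2C)$. This proves the lower bound in Theorem 1, which needs neither hypothesis on $Z$.

*Remark 1.* Under the amplitude constraint $|I|\le M$ of [3], we have $E\le2\pi M^2$. A task with these PRCs is then infeasible unless $N\le CM^2(1+\eta M)$.

### B. Ensembles with Arbitrary PRCs

We next show that varying the shapes of the PRCs cannot lower the exponent $2/3$. We use Hilbert's inequality [10]: for distinct integers $n_j$ and complex vectors $u,v$,

$$
\Big|\sum_{j\ne l}\frac{u_j\bar v_l}{n_j-n_l}\Big|\le\pi|u|\,|v|.\tag{5}
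$$

**Theorem 3.** *Suppose that the $n_j$ are distinct, $\|Z_j\|_\infty\le B_0$ and $\|Z_j'\|\le B_1$. Every admissible control satisfies*

$$
\sum_j\Delta_j^2\le\frac{2\pi^3}{3}B_1^2\,E\,(1+2B_0Q).\tag{6}
$$

*In particular, a task of size $N$ requires $E\ge cN^{2/3}$, where $c>0$ depends only on $B_0$ and $B_1$.*

*Proof.* Put $e_j=\dot\theta_j-n_j=Z_j(\theta_j)I-\Delta_j/(2\pi)$. By (1), $|\Delta_j|\le B_0Q$, and so $\int_0^{2\pi}\max_j|e_j|\,dt\le2B_0Q$. For an integer $k\ne0$, the endpoint conditions give

$$\int_0^{2\pi}(n_j-n_l+e_j-e_l)\,e^{ik(\theta_j-\theta_l)}\,dt=0.$$

Let $\alpha\in\mathbb C^N$ and $y_j=\alpha_je^{ik\theta_j}$. Using this identity, and then (5) twice at each time, we get

$$
\int_0^{2\pi}\Big|\sum_jy_j\Big|^2dt
=2\pi|\alpha|^2-\int_0^{2\pi}\sum_{j\ne l}\frac{(e_j-e_l)y_j\bar y_l}{n_j-n_l}\,dt
\le R|\alpha|^2,
$$

where $R=2\pi(1+2B_0Q)$.

Charge balance allows us to subtract $\langle Z_j\rangle$ from $Z_j$ in (1). Multiply (1) by $\Delta_j$, sum over $j$, and expand in Fourier series. Two applications of the Cauchy–Schwarz inequality give

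$$
\sum_j\Delta_j^2
\le\sqrt{ER}\sum_{k\ne0}\Big(\sum_j\Delta_j^2|\hat Z_j(k)|^2\Big)^{1/2}
\le\sqrt{ER}\,\frac{\pi B_1}{\sqrt3}\Big(\sum_j\Delta_j^2\Big)^{1/2}.
$$

This is (6). For a task, its left side is at least $N/4$, and the last assertion follows from $Q\le\sqrt{2\pi E}$. ∎

### C. Ensembles with PRCs of Zero Mean

A saving by a power of $N$ is possible only if the PRCs have nonzero means.

**Theorem 4.** *Suppose that $\langle Z_j\rangle=0$ and $\|Z_j''\|\le B_2$ for all $j$. Every admissible control for a task of size $N$ satisfies*

$$E\ge\frac{cN}{\log^2(2+N)},$$

*where $c>0$ depends only on $B_2$.*

The proof, which does not use charge balance, is in Appendix B.

## III. Examples

### A. Sinusoidal Phase Model

Let $Z=\sin\theta$ and $z_j=1$. Choose $n_j=2(N+j)$ and $\omega_j=(n_j^2+N)^{1/2}$. Apply $I=\sqrt N$ on $[0,\pi)$ and $I=-\sqrt N$ on $[\pi,2\pi]$.

Under either current, neuron $j$ has period $2\pi/(\omega_j^2-N)^{1/2}=2\pi/n_j$. It therefore completes exactly $n_j/2$ cycles in each half, and the control is admissible. Moreover,

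$$|\Delta_j|=\frac{2\pi N}{\omega_j+n_j}\in\Big[\frac{2\pi}{4+\sqrt{17}},\frac\pi2\Big]\subset\Big[\frac12,\pi\Big].$$

Together with Theorem 4, this gives, for all $0\le\eta\le1$,

$$\frac{cN}{\log^2(2+N)}\le\mathcal E(N,\eta)\le2\pi N.$$

By Theorem 2, the logarithm can be removed when $\eta\le N^{-1/2}$.

### B. SNIPER and Other Phase Models with Nonzero Mean

Now suppose that $Z(0)=0$ and $\langle Z\rangle\ne0$, as for the SNIPER PRC $Z=1-\cos\theta$. The stimulus will consist of a biphasic background of amplitude about $A$ and $m$ short pulses. We consider two choices.

*Case I (equal gains):* $\eta=0$, $m=1$ and $A=0$.

*Case II (unequal gains):* $0<\eta\le1$, $m$ is any positive integer, and $A=3m/\eta$.

**Proposition 1.** *There are constants $C_0\ge1$ and $C$, depending only on $Z$, with the following property. In either case, if $N\ge C_0(1+A)^2$, then some task with spike counts $N+1,\dots,2N$ and gains in $[1,1+\eta]$ has an admissible control with*

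$$E\le C\big((1+A)^2+N/m\big),\qquad Q\le C(1+A).$$

*Proof.* Rescaling the current, we may assume $\langle Z\rangle=1$. Put $\ell=\|Z'\|_\infty$. The hypothesis implies $m,A\le N$.

*1) The stimulus.* Let $h=h_0/N$, where $h_0\in(0,1]$ will depend only on $Z$. Put $t_i=\pi i/m$ for $0\le i<m$. Define $I=I_b-I_p$ by

$$
I_b(t)=\begin{cases}A,&0\le t<\pi,\\-A+1/\pi,&\pi\le t\le2\pi,\end{cases}
\qquad
I_p=\frac1{mh}\sum_{i=0}^{m-1}\mathbf 1_{[t_i,t_i+h]}.
$$

The pulses are disjoint and lie in $[0,\pi]$. Both $I_b$ and $I_p$ have integral $1$, so $I$ is charge-balanced. Also,

$$Q\le2\pi A+2,\qquad E\le4\pi(1+A)^2+\frac{2N}{mh_0}.$$

*2) The gains.* Fix $n\in\{N+1,\dots,2N\}$, and let $\omega$ range over $[n-1,n]$. In Case I, set $z(\omega)=1$. In Case II, choose a multiple $\Omega_n$ of $2m$ in $[n+A,\,n+A+2m]$ and set

$$z(\omega)=\frac{\Omega_n-\omega}{A}\in\Big[1,\,1+\frac{2m+1}{A}\Big]\subset[1,1+\eta].$$

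In both cases $z=z(\omega)\le2$, and $\Omega=\omega+zA$ satisfies

$$
0<\Omega\le4N,\qquad\Omega t_i\in2\pi\mathbb Z\quad(0\le i<m).\tag{7}
$$

*3) The phase error.* Let $\dot\theta=\omega+zZ(\theta)I$ with $\theta(0)=0$, and define

$$\phi(t)=\theta(t)-\omega t-z\int_0^tI_b.$$

Then

$$
\phi(t)=z\int_0^t(Z(\theta)-1)I_b-z\int_0^tZ(\theta)I_p.\tag{8}
$$

Let $W$ be a periodic primitive of $Z-1$. Since $\frac d{dt}W(\theta)=(Z(\theta)-1)(\omega+zZ(\theta)I)$ and $\omega\ge N$, every interval $J\subset[0,2\pi]$ satisfies

$$
\Big|\int_J(Z(\theta)-1)\,dt\Big|\le\frac{2\|W\|_\infty+2\|Z(Z-1)\|_\infty Q}{N}.\tag{9}
$$

The function $I_b$ is constant on each of two intervals and is bounded by $1+A$. Hence the first term in (8) is at most $C_1(1+A)^2/N\le C_1/C_0$ in absolute value, where $C_1$ depends only on $Z$.

During pulse $i$, (7) gives $\theta\equiv\Omega(t-t_i)+\phi\pmod{2\pi}$. Since $Z(0)=0$, it follows that $|Z(\theta)|\le\ell(4h_0+|\phi|)$ there. Consequently,

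$$|\phi(t)|\le C_1/C_0+8\ell h_0+2\ell\int_0^t|\phi|\,I_p.$$

Gronwall's inequality yields $|\phi|\le(C_1/C_0+8\ell h_0)e^{2\ell}$. Choose $C_0$ large and $h_0$ small, so that this bound is at most $1/2$.

*4) Exact spike times.* For every $\omega\in[n-1,n]$ we now have

$$\theta(2\pi)-2\pi\omega=z+\phi(2\pi)\in[1/2,\,5/2].$$

Thus $\theta(2\pi)<2\pi n$ at $\omega=n-1$, and $\theta(2\pi)>2\pi n$ at $\omega=n$. By continuity, some $\omega$ gives $\theta(2\pi)=2\pi n$. Take this frequency, with gain $z(\omega)$, for the neuron with spike count $n$. Its shift lies in $[1/2,5/2]$, so the $N$ neurons form a task for which $I$ is admissible. ∎

*Proof of the upper bound in Theorem 1.* Note that $(N/\eta)^{2/3}=N(N\eta^2)^{-1/3}$.

If $N\eta^2\ge(16C_0)^3$, use Case II with $m=\lfloor(N\eta^2)^{1/3}\rfloor$. Then

$$(1+A)^2\le16(N/\eta)^{2/3}\le N/C_0,\qquad N/m\le2(N/\eta)^{2/3}.$$

Proposition 1 gives $E\le C(N/\eta)^{2/3}$, which is the required bound in this range.

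Otherwise, $\min\{N,(N/\eta)^{2/3}\}\ge N/(16C_0)$, and it suffices to achieve $E\le CN$. Case I does so for $N\ge C_0$. For smaller $N$, delete neurons from a task of size $\lceil C_0\rceil$. ∎

*Remark 2.* The growth in Theorem 1 is caused by charge balance. With $\langle Z\rangle=1$, apply the unbalanced current $I\equiv1/(2\pi)$. For $\omega\ge N$ and $z\in[1,2]$, estimate (9) gives $\theta(2\pi)-2\pi\omega=z+O(1/N)$. For large $N$, Step 4 then produces a task with any prescribed gains whose spike times are met at cost $1/(2\pi)$. Every charge-balanced control for that same task obeys the lower bound of Theorem 1.

*Remark 3.* By (4), a saving in power must be paid for by moving more charge. This trade-off is also attained up to constants. When $N\eta^2\ge(16C_0)^3$, every integer $1\le m\le(N\eta^2)^{1/3}$ in Case II gives $E\le CN/m$ and $1+\eta Q\le Cm$.

*Remark 4.* Linearization replaces $\theta_j(t)$ by $n_jt$ in (1). This removes $e_j$ from the proof of Theorem 3 and predicts $E\ge cN$ for every task. Case II violates the prediction even though its stimulus is weak relative to the natural frequencies. Indeed, for fixed $\eta>0$ and $m=\lfloor(N\eta^2)^{1/3}\rfloor$, we have $\max|I|/\min_j\omega_j=O(N^{-1/3})$.

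## IV. Discussion

We determined, up to constants, the least charge-balanced cost of a task of size $N$ for proportional PRCs that vanish at the spike and have nonzero mean. It is linear in $N$ until the spread of the gains reaches order $N^{-1/2}$, and has order $(N/\eta)^{2/3}$ beyond that point. The mean of the PRC has two effects. It makes charge balance expensive, because a constant current would move all the neurons together. It also provides the only way to recover a power of $N$, because a slow current can then align neurons of different gains.

The lower bounds hold for every task under their stated hypotheses, whereas the upper bounds use tuned frequencies and gains. We have not determined the cost for randomly chosen gains, the best constants, or whether Remark 1 is sharp. It also remains open whether a logarithm is necessary in Theorem 4. Coupled neurons and full state-space models are not covered.

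## Appendix A: Proof of Lemma 1

We may assume that the intervals of $S$ have positive length. The weight in Step 1 is the extremal function for the analytic capacity of a subset of the line, due to Pommerenke [11]. The crossing count in Step 3 follows the idea of the interaction functionals of one-dimensional kinetic theory [12].

*1) A weight on $S$.* For $\operatorname{Im}\zeta>0$, put

$$\Phi(\zeta)=\int_S\frac{dw}{w-\zeta},\qquad G(\zeta)=\tanh\frac{\Phi(\zeta)}4.$$

Since $0<\operatorname{Im}\Phi<\pi$, we have $|G|\le1$ and $\operatorname{Im}G\ge0$. The function $G$ extends Hölder continuously to the real line, with square-root behavior at the endpoints of $S$. It is real off $S$, and $G(\zeta)\sim-|S|/(4\zeta)$ at infinity.

Let $q=\operatorname{Im}G$ on $\mathbb R$. Cauchy's formula gives $G(\zeta)=\frac1\pi\int\frac{q(w)}{w-\zeta}\,dw$. Hence $q$ is supported on $S$ and

$$
0\le q\le1,\qquad\mu:=\int q=\frac\pi4|S|,\qquad\Big|\mathrm{p.v.}\!\int\frac{q(w)}{\omega-w}\,dw\Big|\le\pi.\tag{10}
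$$

*2) The phase density.* Let $x(t,\omega)$ solve (2) with $x(0,\omega)=\omega$. Its derivative $u=\partial_\omega x$ satisfies

$$
\dot u=1+Z'(x)Iu,\qquad u(0,\omega)=1,\tag{11}
$$

so $u>0$. Since $x-(1+t)\omega$ is bounded in $\omega$, each $x(t,\cdot)$ is an increasing diffeomorphism of $\mathbb R$. Define

$$\nu(\theta,t)=2\pi\sum_{w:\;x(t,w)\equiv\theta\ (\mathrm{mod}\ 2\pi)}\frac{q(w)}{u(t,w)}.$$

A change of variables gives, for continuous periodic $f$,

$$
\langle f\,\nu(\cdot,t)\rangle=\int f(x(t,\omega))\,q(\omega)\,d\omega.\tag{12}
$$

In particular, $\langle\nu\rangle=\mu$. For $\tau\in2\pi\mathbb N$, put

$$V^2=\int_0^\tau\|\nu-\mu\|^2dt,\qquad\Gamma(\omega)=\int_0^\tau\frac{dt}{u},\qquad D(\omega)=\int_0^\tau\big(Z(x)-\langle Z\rangle\big)I\,dt.$$

Charge balance gives

$$
x(\tau,\omega)=(1+\tau)\omega+\beta\tau+D(\omega).\tag{13}
$$

By (3), for large $\tau$ the function $D$ has one sign on $S$, and $|D|\ge\delta\tau-2\pi$ there.

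*3) Counting crossings.* For fixed $\omega$ and $k\in\mathbb Z$, define $w_k(t)$ by $x(t,w_k)=x(t,\omega)+2\pi k$. Taking $f=\nu$ in (12) gives

$$
\langle\nu^2\rangle=2\pi\int q(\omega)\sum_k\frac{q(w_k)}{u(t,w_k)}\,d\omega.\tag{14}
$$

Suppose that $x(t,w)-x(t,\omega)\in2\pi\mathbb Z$. Over a time increment of length $s$ from $t$, the two values of $Z$ differ by $O(s^{1/2})$, while $|I|$ has integral $o(s^{1/2})$. The term $b$ is common to both neurons. So the time derivative of $x(t,w)-x(t,\omega)$ at that instant is $w-\omega$. Implicit differentiation gives

$$u(t,w_k)\,\dot w_k=\omega-w_k.$$

For $k\ne0$, the point $w_k$ therefore moves monotonically toward $\omega$, and

$$\int_0^\tau\frac{q(w_k)}{u(t,w_k)}\,dt=\int_{J_k}\frac{q(w)}{|w-\omega|}\,dw,$$

where $J_k$ is the interval between $w_k(\tau)$ and $w_k(0)$.

If $w\in J_k$, then $k$ has the sign of $w-\omega$ and $2\pi|k|\le|x(\tau,w)-x(\tau,\omega)|$. Thus $w$ lies in at most $|x(\tau,w)-x(\tau,\omega)|/(2\pi)$ of these intervals. Integrating (14) in time, with the term $k=0$ kept separate, gives

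$$\int_0^\tau\langle\nu^2\rangle\,dt\le2\pi\int q^2\Gamma+\iint q(\omega)q(w)\frac{x(\tau,\omega)-x(\tau,w)}{\omega-w}\,dw\,d\omega.$$

By (13) and symmetry, the double integral equals

$$(1+\tau)\mu^2+2\int q(\omega)D(\omega)\;\mathrm{p.v.}\!\int\frac{q(w)}{\omega-w}\,dw\,d\omega.$$

Subtracting $\tau\mu^2$ and using (10) and $\Gamma\ge0$, we obtain

$$
V^2\le\mu^2+2\pi\int q\,\Gamma+2\pi\int q\,|D|.\tag{15}
$$

*4) Closing the estimate.* Let $U=(\int_0^\tau I^2dt)^{1/2}=(\tau E/2\pi)^{1/2}$. Since $D$ has one sign on $S$, (12) gives

$$
\int q|D|=\Big|\int_0^\tau I\,\big\langle(Z-\langle Z\rangle)(\nu-\mu)\big\rangle\,dt\Big|\le\sigma_0UV.\tag{16}
$$

By (11), $\Gamma=\log u(\tau,\omega)-\int_0^\tau Z'(x)I\,dt$. Jensen's inequality and $q\le1$ give, for large $\tau$,

$$\int q\log u(\tau,\omega)\,d\omega\le\mu\log\frac{x(\tau,\max S)-x(\tau,\min S)}{\mu}\le C\log\tau,$$

with $C$ independent of $\tau$. Since $\langle Z'\rangle=0$, the argument of (16) then gives $\int q\,\Gamma\le\sigma_1UV+C\log\tau$.

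Substituting these bounds in (15) and solving the quadratic inequality yields

$$V\le2\pi(\sigma_0+\sigma_1)U+O(\sqrt{\log\tau}).$$

Hence (16) implies

$$\frac\pi4|S|\,(\delta\tau-2\pi)\le\sigma_0(\sigma_0+\sigma_1)E\tau+o(\tau).$$

Divide by $\tau$, let $\tau\to\infty$, and use Wirtinger's inequality $\sigma_0\le\sigma_1$. ∎

## Appendix B: Proof of Theorem 4

We combine partitions adapted to the input, as used by Christ and Kiselev [13], with the refinement argument of Young integration [14].

Choose nested partitions $\mathcal D_l$, $l\ge0$, of $[0,2\pi]$ into $2^l$ intervals, each with $\int_J|I|=2^{-l}Q$. Fix a neuron, drop its index, and put $\phi=\theta-\omega t$. For $J=[t_0,t_1]$, define

$$Y_J(\psi)=\int_JZ(\psi+\omega t)I\,dt,\qquad r_J=\big|\phi(t_1)-\phi(t_0)-Y_J(\phi(t_0))\big|,$$

$$y_J=\sum_{k\ne0}|k|\,|\hat Z(k)|\,\Big|\int_Je^{ik\omega t}I\,dt\Big|.$$

Because $\langle Z\rangle=0$, both $|Y_J|$ and $|Y_J'|$ are at most $y_J$. If $J$ splits into $J'$ followed by $J''$, then $\phi$ changes by at most $y_{J'}+r_{J'}$ across $J'$. Therefore

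$$r_J\le r_{J'}+r_{J''}+y_{J''}(y_{J'}+r_{J'}).$$

Set $R_l=\sum_{J\in\mathcal D_l}r_J$ and $s_l=(\sum_{J\in\mathcal D_l}y_J^2)^{1/2}$. Summing the last inequality gives

$$R_l\le(1+s_{l+1})R_{l+1}+s_{l+1}^2.$$

Below, $C$ depends only on $B_2$. For $J\in\mathcal D_l$, direct estimates give $r_J\le C(2^{-l}Q)^2$ and $y_J\le C2^{-l}Q$. Hence $R_l\to0$ and $s_l\le C2^{-l/2}Q$. With $s=\sum_ls_l<\infty$, iteration gives $R_0\le s^2e^s$, and so

$$\tfrac12\le|\Delta|\le s_0+R_0\le s+s^2e^s.$$

This forces $s\ge1/4$. Since $Q\le\sqrt{2\pi E}$, there is an integer $1\le L\le C\log(2+E)$, the same for all neurons, with $\sum_{l\ge L}s_l\le1/8$. Restoring the index, every neuron $j$ satisfies

$$
\sum_{l<L}s_l(j)^2\ge\frac1{64L}.\tag{17}
$$

We now use the mean value theorem of Montgomery and Vaughan [10] in its dual form. If the real numbers $\lambda_j$ are at least $1$ apart, then

$$\sum_j\Big|\int_0^{2\pi}f(t)e^{i\lambda_jt}dt\Big|^2\le4\pi\int_0^{2\pi}|f|^2dt.$$

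Since $|\omega_j-n_j|\le1/2$, this applies to $\lambda_j=k\omega_j$, for each $k\ne0$, within each parity class of the $n_j$. The Cauchy–Schwarz inequality gives

$$y_J(j)^2\le B_2^2\sum_{k\ne0}k^{-2}\Big|\int_Je^{ik\omega_jt}I\,dt\Big|^2.$$

Summing over $j$ and $J\in\mathcal D_l$, we obtain $\sum_js_l(j)^2\le CE$ for every $l$. With (17), this yields

$$N\le CL^2E\le CE\log^2(2+E).$$

The theorem follows if $E\le N$, and is immediate otherwise. ∎
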